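# Intrinsic Closed-Loop Asymptotic Stability in Discounted Reinforcement Learning for Almost Every Reward

Claude

*Autonomous unpublished manuscript*

**Keywords:** Closed-Loop Stability, Limit Cycles, Discounted Optimal Control, Random Rewards, Prevalence, Reinforcement Learning.

## Summary

Stability theorems for discounted reinforcement learning (RL) usually start from a reward that encodes a target set and then take the discount factor close to one. Without such structure, optimal policies can be chaotic.

This paper shows that stability is nevertheless the typical outcome. We consider fully actuated deterministic systems, an arbitrary smooth reward, and an arbitrary discount factor. We add an arbitrarily small random state reward that has fewer than two derivatives. With probability one, the optimal closed loop then has finitely many limit cycles, and their union is globally exponentially stable. The conclusion fails on an open set of twice differentiable rewards.

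## Contribution(s)

1. For every discount factor and almost every state reward of class $C^\alpha$, $1<\alpha<2$, we prove that all optimal solutions converge superlinearly to finitely many stable periodic orbits. The exponent 2 is sharp.
   **Context:** de Priester & Sanfelice (2026) obtain practical stability of a prescribed target for more general dynamics, using a stabilizing baseline and a continuous optimal policy. Known theorems on typical periodicity (Contreras, 2016; arXiv:2612.20702) concern undiscounted problems.
2. We prove that policies that are greedy for an approximate critic are practically stable, with an ultimate bound that vanishes with the approximation error at a fixed discount factor.
   **Context:** The ultimate bound of de Priester & Sanfelice (2026) is guaranteed to vanish only if the discount factor also tends to one.

## Abstract

Does a discounted RL objective produce a stable closed loop when the reward specifies no target? For fully actuated deterministic systems in any dimension, we prove that it does so for almost every state reward of Hölder class $C^\alpha$, $1<\alpha<2$, at any fixed discount factor. There is a finite set, made of periodic orbits, that is globally exponentially stable under every optimal feedback law. Convergence is superlinear. No concavity, dissipativity, or continuity of the optimal policy is assumed. Under a Matérn perturbation of amplitude $\sigma$, the size of this set and the length of the transient are polynomial in $1/\sigma$ with high probability. The guarantee extends to approximate critics. In contrast, for every discount factor, chaos persists on an open set of $C^2$ rewards. The proof shows that, after a fixed number of steps, optimal solutions no longer meet near-ties between different futures.

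## 1 Introduction

Many RL rewards describe performance, such as speed or yield net of effort, and name no state at which the system should settle. The designer still hopes that the learned behavior settles into a regular pattern. Whether it does is a question about the objective itself.

de Priester & Sanfelice (2026) argue that stability is intrinsic to the unmodified discounted objective. They prove practical asymptotic stability when the reward penalizes the distance to a given set, a stabilizing baseline exists, and a continuous policy is pointwise optimal. Related guarantees rest on detectability (Postoyan et al., 2017), strict dissipativity (Grüne et al., 2021), or concavity (Scheinkman, 1976), typically with a discount factor near one. Some hypothesis is needed. Any smooth map is an optimal policy for a small enough discount factor (Boldrin & Montrucchio, 1986), and chaos also occurs for discount factors near one (Nishimura et al., 1994).

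For undiscounted problems, structural hypotheses can be replaced by typicality. Optimal measures of expanding maps are generically periodic (Contreras, 2016); see Bochi & Zhang (2016) and Hao et al. (2026) for measure-theoretic counterparts. For Tonelli Lagrangians and twist maps, a $C^2$-generic potential selects a hyperbolic periodic orbit (Contreras, 2024; arXiv:2612.20702). At a fixed discount factor, the analogous $C^2$ statement is false, as Example 3 shows.

We prove that, just below $C^2$, stability holds with probability one, at every discount factor and from every initial state. In this sense almost every discounted problem in our class is a set-stabilization problem, whose target is determined by the reward. We require that the agent can choose its next state, possibly through a block of inputs, so our theorem does not contain that of de Priester & Sanfelice (2026).

The proof builds on several known ideas. Random weights isolate optimizers (Mulmuley et al., 1987; Röglin & Teng, 2009), including in finite discounted games (Loff & Skomra, 2024). Gaussian anti-concentration can depend only logarithmically on dimension (Chernozhukov et al., 2015). Random constraints isolate elements of small sets (Valiant & Vazirani, 1986). Rough potentials confine one-step optimizers to thin sets (Sinai, 1992). The difficulty here is that a continuous state space generally contains states with exact ties, and the states that an optimal solution visits depend on the same randomness that creates the ties. We remove this dependence by reproducing every optimal solution in a constrained problem drawn independently of the reward.

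Section 2 introduces the random rewards. Section 3 proves the stability theorem and its sharpness. Section 4 treats approximate solutions, and Section 5 concludes.

## 2 Preliminaries and Notation

### 2.1 Notation

We write $|x|$ for the Euclidean norm, $|x|_1$ for the $\ell^1$ norm, $|x|_{\mathcal A}$ for the distance to a set $\mathcal A$, and $\mathbb B(x,r)$ for a closed ball. A scale is *dyadic* if it equals $2^{-i}$ with $i\in\mathbb N=\{0,1,\dots\}$. An *$m$-disc* is a closed ball in an $m$-dimensional affine subspace.

The state space $\mathcal X\subset\mathbb R^n$ is the closure of a bounded open set with $C^2$ boundary. It may have holes, and its diameter is $D$. Constants $C$ may change from line to line. They depend on the deterministic data and on fixed exponents, but not on the random reward, its amplitude, or the scale.

### 2.2 Preliminaries

**Definition 2.1 (Hölder Functions).** *For $1<\alpha<2$, a function on $\mathcal X$ or $\mathcal X\times\mathcal X$ is of class $C^\alpha$ if it extends to a fixed closed ball containing its domain with an $(\alpha-1)$-Hölder gradient. The corresponding norm is $\|\cdot\|_\alpha$.*

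Fix a smooth $\psi\colon\mathbb R^n\to[0,1]$ that equals one on $\mathbb B(0,2)$ and vanishes outside $\mathbb B(0,3)$. For each dyadic $\rho$, choose a maximal $\rho$-separated set $\{a_j\}\subset\mathcal X$ and put $\psi^\rho_j(x):=\psi((x-a_j)/\rho)$. There are at most $C\rho^{-n}$ of these functions, and at most $7^n$ are nonzero at any point. If $|y-a_j|\le\rho$, then
$$\mathbf 1_{\mathbb B(y,\rho)}\le\psi_j^\rho\le\mathbf 1_{\mathbb B(y,4\rho)}.\tag{1}$$

**Definition 2.2 (Rough Random Field).** *A random continuous function $w$ on $\mathcal X$ is $s$-rough with amplitude $\sigma\in(0,1]$ if, for each dyadic $\rho$, it has the law of*
$$w'+\sigma\rho^s\sum_j\xi_j\psi_j^\rho,$$
*where $\xi$ is a standard Gaussian vector and $w'$ is a random continuous function independent of $\xi$.*

The Matérn field of smoothness $s$ is the centered stationary Gaussian field with spectral density $(1+|\zeta|^2)^{-s-n/2}$. The case $s=3/2$ is a common prior for unknown functions.

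**Lemma 2.1 (Matérn Fields).** *For $1<s<2$, the Matérn field is $s$-rough with some positive amplitude, and $\mathbb E\|w\|_\alpha<\infty$ for each $\alpha\in(1,s)$.*

*Proof.* The spectral density gives $\mathbb E|\nabla w(x)-\nabla w(y)|^2\le C|x-y|^{2s-2}$. Kolmogorov's continuity theorem yields the second claim.

Bounded overlap gives the Sobolev estimate $\|\sum_jc_j\psi_j^\rho\|_{H^i}\le C\rho^{n/2-i}|c|$ for integers $i\ge0$. By interpolation, it also holds for $i=s+n/2$. By duality, each finitely supported signed measure $\nu$ satisfies
$$\sum_j\Big(\int\psi_j^\rho\,d\nu\Big)^2\le C\rho^{-2s}\|\nu\|^2_{H^{-s-n/2}}\le C\rho^{-2s}\operatorname{Var}\int w\,d\nu .$$
Hence, for a small $\sigma$ independent of $\rho$, the covariance of $w$ minus that of $\sigma\rho^s\sum_j\xi_j\psi_j^\rho$ is positive semidefinite. Let $w'$ be an independent Gaussian field with this covariance. It has a continuous version because the sum does. ∎

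## 3 Discrete-Time Reinforcement Learning

### 3.1 System Definition

Consider the system $x^+=g(x,u)$ with $u\in\mathcal U$ and $g$ continuous. An input is allowed if it keeps the state in $\mathcal X$. The agent receives $R(x,u)+w(x^+)$, where $R$ is the nominal reward. The perturbation $w$ is drawn once and then held fixed, so the control problem is deterministic. Fix any $\gamma\in(0,1)$.

**Assumption 3.1 (Full Actuation).** *For all $x,y\in\mathcal X$, the maximum $S(x,y):=\max\{R(x,u):g(x,u)=y\}$ exists. The function $S$ is of class $C^\alpha$ for some $\alpha\in(1,2)$, and there is $L\ge1$ such that, for all $x,x',y,y'\in\mathcal X$,*
$$|S(x,y)+S(x',y')-S(x,y')-S(x',y)|\le L|x-x'||y-y'|.\tag{2}$$

Every $C^2$ function $S$ satisfies (2). Adding a function of $x$ alone or of $y$ alone does not affect (2).

**Example 1.** *The assumption holds for $x^+=f(x)+G(x)u$ with $\mathcal U=\mathbb R^n$, invertible $G(x)$, and $f,G,R$ of class $C^2$. The drift and the reward are otherwise arbitrary.*

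**Example 2.** *Consider a smooth manipulator model with time step $h$,*
$$v^+=v+hM(z)^{-1}(u-f(z,v)),\qquad z^+=z+hv^+.$$
*Treat two consecutive torques as one action. The endpoints $(z_0,v_0)$ and $(z_2,v_2)$ determine $z_1=z_2-hv_2$, then $v_1=(z_1-z_0)/h$, and then both torques, all smoothly. Thus Assumption 3.1 holds for every $C^2$ reward. The state constraint and the perturbation apply at every second step.*

**Assumption 3.2 (Random Reward).** *The field $w$ is $s$-rough with amplitude $\sigma$ and is almost surely of class $C^\alpha$. With $H:=\lceil 8/(1-\gamma)^2\rceil$, the exponents satisfy*
$$1<\alpha\le s,\qquad s(s/\alpha)^H<2.\tag{3}$$

If $S$ is $C^2$, every Matérn field with $1<s<2$ qualifies, since $\alpha$ can be taken close to $s$. Assumptions 3.1 and 3.2 are in force in all lemmas and theorems below.

Fix any $b$ with $s(s/\alpha)^H<b<2$. Taking $p$ slightly above $s$ and $\lambda$ slightly above $p/\alpha$, we obtain
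$$s<p<2,\qquad \lambda>1,\qquad \alpha\lambda>p,\qquad p\lambda^H\le b.\tag{4}$$

### 3.2 Reinforcement Learning Formulation

**Definition 3.1 (Solution and Return).** *A solution is a sequence $\tau=(x_0,x_1,\dots)$ in $\mathcal X$. Its return is*
$$J(\tau):=\sum_{k\ge0}\gamma^k\big(S(x_k,x_{k+1})+w(x_{k+1})\big).$$

**Problem 1 (Reinforcement Learning Problem).** *For each $x_0\in\mathcal X$, maximize $J$ over the solutions starting at $x_0$.*

The optimal value $V$ is the unique continuous solution of $V(x)=\max_y\{S(x,y)+w(y)+\gamma V(y)\}$.

**Definition 3.2 (Gap and Loss).** *The gap of a transition and the set of optimal successors are*
$$\Delta(x,y):=V(x)-S(x,y)-w(y)-\gamma V(y)\ge0,\qquad F(x):=\{y:\Delta(x,y)=0\}.$$
*The loss of a solution is $V(x_0)-J(\tau)=\sum_k\gamma^k\Delta(x_k,x_{k+1})$.*

A solution is optimal exactly when $x_{k+1}\in F(x_k)$ for all $k$. The map $F$ has nonempty values and a closed graph. The sets $\mathcal X_\ell:=F^\ell(\mathcal X)$ of states reached after $\ell$ optimal steps are therefore compact, and $F(\mathcal X_\ell)\subset\mathcal X_\ell$.

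**Remark.** *Since $F$ has a Borel selection, any policy that maximizes the expected return over Borel policies generates optimal solutions from almost every initial state of the training distribution.*

The Bellman equation shows that $V$ inherits the Lipschitz constant of $S$. Enlarging $L$, we may assume that $\Delta(\cdot,y)$ is $L$-Lipschitz for every $y$ and every $w$.

We use two ways of recombining solutions. The second is in the spirit of the crossing lemma of Mather (1991).

**Lemma 3.3 (Exchange and Splicing).** *Let $y\in F(x)$.*

*(i) For all $x',y'\in\mathcal X$,*
$$\Delta(x,y')+\Delta(x',y)\le\Delta(x',y')+L|x-x'||y-y'|.\tag{5}$$

*(ii) If $y^*\in F(x^*)$, $z\in F(y)$, and $z^*\in F(y^*)$, then*
$$\min\{\Delta(y,z^*),\Delta(y^*,z)\}\le C_w|y-y^*|^\alpha,\qquad C_w:=C(1+\|w\|_\alpha).$$

*Proof.* In $\Delta(x,y')+\Delta(x',y)-\Delta(x',y')-\Delta(x,y)$, all terms containing $V$ or $w$ cancel. Thus (2) gives (i).

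For (ii), let $h(a):=\Delta(x^*,a)+\gamma\Delta(a,z^*)$. The terms $V(a)$ cancel, so $\nabla h$ has Hölder norm at most $C(1+\|w\|_\alpha)$. Also, $h\ge0$ on $\mathcal X$ and $h(y^*)=0$.

If $y^*$ is an interior point, then $\nabla h(y^*)=0$. If both $y$ and $y^*$ lie on the boundary, then $\nabla h(y^*)$ is normal to the boundary, and the normal component of $y-y^*$ is at most $C|y-y^*|^2$. In both cases Taylor's formula gives
$$\gamma\Delta(y,z^*)\le h(y)\le C(1+\|w\|_\alpha)|y-y^*|^\alpha.$$
In the remaining case $y$ is interior, and we interchange the roles of $y$ and $y^*$. ∎

### 3.3 Near-Ties under Random Rewards

We begin with a bound on the probability of several simultaneous near-ties. Its logarithmic dependence on $N$ is essential. An element of a set is called *$\varepsilon$-optimal* if its objective value exceeds the supremum over that set minus $\varepsilon$.

**Lemma 3.4 (Gaussian Isolation).** *Let $\mathcal T$ be a nonempty set, let $a\colon\mathcal T\to\mathbb R$ be bounded, and let $v\colon\mathcal T\to\mathbb R^N$ satisfy $|v(\tau)|_1\le B$. Consider the objective $a(\tau)+v(\tau)\cdot\xi$, with $\xi$ standard Gaussian. Let $E$ be the event that the vectors $v(\tau)$ of finitely many $\varepsilon$-optimal elements have a convex hull containing an $m$-disc of radius $c$. Then*
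$$\mathbb P(E)\le C(m,B,c)\big(\varepsilon\sqrt{\log 2N}\big)^m.$$

*Proof.* The event $E$ is open in $\xi$. Let $\kappa_m>0$ be the median of the least singular value of an $m\times m$ standard Gaussian matrix, and put $c':=\kappa_mc$. We may assume $\varepsilon<c'/8$, since otherwise the bound is trivial.

Let $G$ be an $N\times(m+1)$ standard Gaussian matrix with rows $G_j$. Put $\Lambda:=1+B\max_j|G_j|$, so that $\mathbb E\Lambda^m\le C(\log2N)^{m/2}$. For $t\in\mathbb R^m$ with $|t|\le1/2$, define
$$\omega(t):=(\sqrt{1-|t|^2},t),\qquad \phi_\tau(t):=a(\tau)+v(\tau)\cdot G\omega(t)+\Lambda|t|^2,\qquad h:=\sup_\tau\phi_\tau.$$
The first two derivatives of $\omega$ have norm at most 2. Hence each $\phi_\tau$, and also $h$, is convex and $3\Lambda$-Lipschitz. Call $t\in\mathbb B(0,1/4)$ a *corner* if there is $\zeta\in\mathbb R^m$ with
$$h(t')\ge h(t)-\varepsilon+\zeta\cdot(t'-t)+c'|t'-t|\qquad\forall\,|t'|\le1/2.\tag{6}$$

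*Corners have small volume.* Suppose that (6) holds and $|\zeta'-\zeta|\le c'/2$. Every minimizer of $h(t')-\zeta'\cdot t'$ then lies within $2\varepsilon/c'$ of $t$. Such a minimizer is interior, so $|\zeta'|\le3\Lambda$. Corners more than $4\varepsilon/c'$ apart therefore give disjoint balls $\mathbb B(\zeta,c'/2)$ inside $\mathbb B(0,3\Lambda)$. A family of such corners has at most $(6\Lambda/c')^m$ members. Thus the set of all corners has volume at most $C(\varepsilon\Lambda)^m$.

*Near-ties produce corners.* Fix $t\in\mathbb B(0,1/4)$. The vector $\xi=G\omega(t)$ is standard Gaussian. Write $D\omega(t)=OM$, where the columns of $O$ form an orthonormal basis of $\omega(t)^\perp$. The singular values of $M$ are at least one, and $GO$ is a standard Gaussian matrix independent of $\xi$.

Condition on $\xi\in E$, and let the orthonormal columns of $U$ span the directions of the disc. With probability $1/2$, the least singular value of $(GO)^\top U$ is at least $\kappa_m$. Since
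$$\nabla\phi_\tau(t)=M^\top(GO)^\top v(\tau)+2\Lambda t,$$
the convex hull of these gradients, over the $\varepsilon$-optimal $\tau$, then contains a ball of radius $c'$. Each such $\tau$ satisfies $h(t')\ge h(t)-\varepsilon+\nabla\phi_\tau(t)\cdot(t'-t)$. Convex combinations of these inequalities give (6).

Hence each $t$ is a corner with probability at least $\mathbb P(E)/2$. Integrating over $t$ and using the volume bound proves the lemma. ∎

To apply the lemma, associate with a solution its *features* at the dyadic scale $\rho$:
$$v^\rho(\tau):=\Big(\sum_{k\ge0}\gamma^k\psi^\rho_j(x_{k+1})\Big)_j,\qquad |v^\rho(\tau)|_1\le B:=\frac{7^n}{1-\gamma}.$$
Let $\mathcal T$ be a set of solutions that does not depend on $w$. Condition on $w'$ in Definition 2.2 and divide the return by $\sigma\rho^s$. By Lemma 3.4, the features of finitely many $\delta$-optimal members of $\mathcal T$ have a convex hull containing an $m$-disc of radius $c$ with probability at most
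$$C(m,c)\big(\delta\sigma^{-1}\rho^{-s}\log(2/\rho)\big)^m.\tag{7}$$

For large $m$, this estimate survives a union bound over initial states. Below, a *$\rho$-cube* is a closed cube of the grid $\rho\mathbb Z^n$.

**Lemma 3.5 (Few Near-Optimal Successors).** *There are integers $K,m\ge1$ with the following property. For each $\rho_0\in(0,1]$, with probability at least $1-C\sigma^{-m}\rho_0$, the set $\{y:\Delta(x,y)\le\rho^p\}$ meets at most $K$ $\rho$-cubes for all $x\in\mathcal X$ and all $\rho\le\rho_0$.*

*Proof.* Choose $m$ with $m(p-s)>np+1$. Fix a dyadic $\rho$ and a state $x$. Let $\mathcal I$ be the set of indices $j$ for which some $y$ satisfies $|y-a_j|\le\rho$ and $\Delta(x,y)\le(1+L)\rho^p$. For each $j\in\mathcal I$, moving to this $y$ and continuing optimally gives a solution of loss at most $(1+L)\rho^p$. Its feature vector $v^{(j)}$ has $j$th coordinate at least one.

Let $P$ be an orthogonal projection of rank at most $m$, and let $e_j$ be the coordinate vectors. If $|v^{(j)}-Pv^{(j)}|\le1/2$, then $v^{(j)}\cdot Pe_j\ge1/2$, so $|Pe_j|\ge1/(2B)$. As $\sum_j|Pe_j|^2\le m$, this happens for at most $4mB^2$ indices.

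If $|\mathcal I|>4mB^2$, we can therefore choose $m+1$ of these vectors, each at distance more than $1/2$ from the span of the preceding ones. Their simplex has diameter at most $2B$ and $m$-dimensional volume at least $2^{-m}/m!$. It contains an $m$-disc whose radius depends only on $m$ and $B$.

Apply (7) to the set of all solutions from $x$, and let $x$ range over a $\rho^p$-net with at most $C\rho^{-np}$ points. Outside an event of probability at most $C\sigma^{-m}\rho$, we have $|\mathcal I|\le4mB^2$ at every point of the net. Since $\Delta(\cdot,y)$ is $L$-Lipschitz, each set $\{y:\Delta(x,y)\le\rho^p\}$, $x\in\mathcal X$, is then covered by $4mB^2$ balls of radius $\rho$.

Sum over dyadic $\rho\le2\rho_0$. For a general $\rho\le\rho_0$, use the dyadic scale in $[\rho,2\rho)$ and note that a ball of radius $2\rho$ meets at most $6^n$ $\rho$-cubes. ∎

The same union bound cannot exclude a single tie, and ties do occur on switching surfaces. The next lemma excludes them on $\mathcal X_\ell$. Put $c_0:=(1-\gamma)/8$, and define the discounted time that a solution spends near $y\in\mathcal X$ by
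$$M_\tau(y,\rho):=\sum_{k\ge0}\gamma^k\,\mathbf 1\{|x_{k+1}-y|\le\rho\}.$$

**Lemma 3.6 (No Late Near-Ties).** *There are deterministic $\ell\in\mathbb N$ and $\theta>0$ such that, for each $\rho_1\in(0,1]$, the following holds with probability at least $1-C\sigma^{-m}\rho_1^\theta$. If $\rho\le\rho_1$ and the solutions $\tau,\tau'$ start at the same point of $\mathcal X_\ell$ and have loss at most $\rho^p$, then*
$$M_\tau(y,\rho)\le M_{\tau'}(y,8\rho)+c_0\qquad\forall y\in\mathcal X.\tag{8}$$

*Proof.* Since $1<p<2$, we can fix $\mu$ with $1<\mu<1/(p-1)$. Choose $\ell$ with $np\mu^{-\ell}<p-s$. We may assume that $\rho_1$ is below any fixed constant.

*Step 1: a random sieve.* Given a small $d>0$, define
$$D_0:=D,\qquad h_i:=(LdD_{i-1})^{1/p},\qquad D_i:=\sqrt n\,h_i.$$
Each $D_i$ is a constant times $d^{e_i}$, where $e_0=0$ and $e_i=(1+e_{i-1})/p$. These exponents increase to $1/(p-1)$. Fix $I$ with $e_I>\mu$, so that $D_I\le d^\mu$ for all small $d$.

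For $1\le i\le I$, keep each $h_i$-cube that meets $\mathcal X$ with probability $1/2$. All choices are independent of each other and of $w$. Let $Z(d)$ be the compact set of points of $\mathcal X$ that lie in a kept cube at every level $i$.

Fix $w$ for which the conclusion of Lemma 3.5 holds at the scales $h_i$, and fix $y\in F(x)$. We claim that, with probability at least $2^{-KI}$,
$$y\in Z(d)\quad\text{and}\quad\{z\in Z(d):\Delta(x,z)\le Ld|z-y|\}\subset\mathbb B(y,d^\mu).\tag{9}$$
At level $i$, at most $K$ cubes meet $\{\Delta(x,\cdot)\le h_i^p\}$. Require that, among them, exactly those containing $y$ are kept. This holds at all levels with probability at least $2^{-KI}$, and it implies $y\in Z(d)$.

Now let $z$ belong to the set in (9). If $|z-y|\le D_{i-1}$, then $\Delta(x,z)\le h_i^p$. A kept $h_i$-cube containing $z$ must then contain $y$, so $|z-y|\le D_i$. Induction on $i$ proves (9).

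*Step 2: reproducing an optimal solution.* Fix a dyadic $\rho\le2\rho_1$. Put $\delta:=\rho^p$ and $d_k:=\delta^{\mu^{k-\ell}}$, so that $d_{k+1}=d_k^\mu$ and $d_\ell=\delta$. Draw $z_0$ uniformly from a $d_0$-net of $\mathcal X$ with at most $Cd_0^{-n}$ points. Draw independent sieves $Z_{k+1}:=Z(d_k)$ for $0\le k<\ell$. Let $\mathcal T$ consist of the solutions that start at $z_0$ and lie in $Z_k$ at time $k$ for $1\le k\le\ell$. This random set takes finitely many values and is independent of $w$.

All cube sizes used are at most $\rho_0:=C\rho_1^{\mu^{-\ell}}$. Let $\Omega$ be the event of Lemma 3.5 for this $\rho_0$. Fix $w\in\Omega$ and an optimal solution $(x_k)$. With probability at least $d_0^n/C$, we have $|z_0-x_0|\le d_0$, and (9) holds for $Z_{k+1}$ and the pair $(x_k,x_{k+1})$ for every $k<\ell$.

On this event $\mathcal T$ is nonempty, and by compactness it has a member $(z_k)$ of maximal return. We show that $|z_k-x_k|\le d_k$ for $k\le\ell$. Assume this for some $k<\ell$. The solution $(z_0,\dots,z_k,x_{k+1},x_{k+2},\dots)$ belongs to $\mathcal T$. Comparing losses gives
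$$\Delta(z_k,z_{k+1})\le\Delta(z_k,x_{k+1}).$$
By (5), $\Delta(x_k,z_{k+1})\le Ld_k|z_{k+1}-x_{k+1}|$. Then (9) gives $|z_{k+1}-x_{k+1}|\le d_{k+1}$.

*Step 3: transferring a near-tie.* Let $E_\rho$ be the event that two solutions $\tau,\tau'$ from a common point of $\mathcal X_\ell$ have loss at most $\delta$ and satisfy $|v^\rho(\tau)-v^\rho(\tau')|\ge c_0$. For $w\in\Omega\cap E_\rho$, apply Step 2 to an optimal solution whose state $x_\ell$ is this common point.

Follow $z_0,\dots,z_\ell$, and then follow either $\tau$ or $\tau'$ from its second state on. Since $|z_\ell-x_\ell|\le\delta$, both resulting solutions are $(2+L)\delta$-optimal in $\mathcal T$. Their features differ by at least $\gamma^\ell c_0$.

Thus, for each $w\in\Omega\cap E_\rho$, the set $\mathcal T$ contains such a pair with probability at least $d_0^n/C$. For each fixed $\mathcal T$, the probability over $w$ of such a pair is bounded by (7), applied with a one-dimensional disc. Averaging in both orders gives
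$$\mathbb P(\Omega\cap E_\rho)\le C\sigma^{-1}\rho^{\,p-s-np\mu^{-\ell}}\log(2/\rho).$$
The exponent is positive. Summing over dyadic $\rho\le2\rho_1$ and adding $\mathbb P(\Omega^c)$ gives at most $C\sigma^{-m}\rho_1^\theta$ for some $\theta>0$. Outside these events, (8) follows from (1) at the dyadic scale in $[\rho,2\rho)$. ∎

### 3.4 Properties of the Optimal Feedback Law

Lemma 3.6 says that competing futures spend almost the same discounted time in each region. They could still visit the regions in a different order. Splicing rules this out.

**Lemma 3.7 (Growth of the Gap).** *Almost surely, there is $\Gamma\ge1$ such that*
$$|y'-y|\le\Gamma\,\Delta(x,y')^{1/b}\qquad\forall x\in\mathcal X_\ell,\ y\in F(x),\ y'\in\mathcal X.\tag{10}$$

*Proof.* Almost surely, $C_w$ is finite and the conclusion of Lemma 3.6 holds for some $\rho_1>0$. By (4), we can choose $\rho_2:=\min\{\rho_1,(CC_w)^{-C}\}$ so that every $t\in(0,\rho_2]$ satisfies
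$$t^\lambda\le t/64,\qquad t^{\lambda p}+C_w(8t^\lambda)^\alpha\le(t/64)^p.\tag{11}$$
It suffices to show that $\Delta(x,y')\le\rho^b$ implies $|y'-y|\le\rho$ for $\rho\le\rho_2$. Then (10) holds with $\Gamma:=\max\{1,D/\rho_2\}$.

Suppose instead that $\Delta(x,y')\le\rho^b$ and $|y'-y|>\rho$. Let $\tau=(x,y_1,y_2,\dots)$ and $\tau'=(x,y_1',y_2',\dots)$ have $y_1=y$ and $y_1'=y'$, and let both continue optimally. All balls below are centered at $y$, which we omit from the notation.

The function $M_\tau(\cdot)$ is nondecreasing with values in $[1,1/(1-\gamma)]$, and $Hc_0\ge1/(1-\gamma)$. Hence, for some $0\le i<H$, the radii $t:=\rho^{\lambda^i}$ and $r:=t^\lambda$ satisfy
$$M_\tau(t)\le M_0+c_0,\qquad M_0:=M_\tau(r)\ge1.$$
Both solutions have loss at most $\rho^b\le r^p$, by (4). Applying (8) at the scales $r$ and $t/8$ gives
$$M_{\tau'}(8r)\ge M_0-c_0,\qquad M_{\tau'}(t/8)\le M_0+2c_0.\tag{12}$$
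Let $j$ be the first index with $|y_j'-y|\le8r$. It exists by (12), and $j\ge2$ because $|y'-y|>\rho\ge8r$. In particular, $y_j'\in F(y_{j-1}')$. Lemma 3.3(ii) leaves two cases. In each, (11) shows that the solution $\tau''$ defined below has loss at most $(t/64)^p$.

*Case 1: $\Delta(y,y_{j+1}')\le C_w(8r)^\alpha$.* Take $\tau'':=(x,y,y_{j+1}',y_{j+2}',\dots)$. It makes the visits of $\tau'$ to $\mathbb B(y,8r)$ exactly $j-1$ steps earlier. Using (12), and then (8) at the scale $t/8$, we get
$$\frac{M_0-c_0}{\gamma}\le M_{\tau''}(8r)\le M_{\tau''}(t/8)\le M_0+2c_0.$$
Therefore $(1-\gamma)M_0\le3c_0$.

*Case 2: $\Delta(y_j',y_2)\le C_w(8r)^\alpha$.* Take $\tau'':=(x,y_1',\dots,y_j',y_2,y_3,\dots)$. The states $y_1',\dots,y_{j-1}'$ lie outside $\mathbb B(y,8r)$. By (12), they contribute at most $3c_0$ to $M_{\tau''}(t/8)$. The remaining states contribute $\gamma^{j-1}M_\tau(t/8)\le\gamma(M_0+c_0)$. Applying (8) at the scale $t/64$ gives
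$$M_0\le M_\tau(t/64)\le M_{\tau''}(t/8)+c_0\le\gamma M_0+5c_0.$$

Both cases contradict $(1-\gamma)M_0\ge8c_0$. ∎

Because $b<2$, the gap in (10) dominates the bilinear exchange cost in (5) at small distances. This yields the main result.

**Theorem 3.8 (Almost Sure Global Stability of the Optimal Closed Loop).** *Let $\gamma\in(0,1)$, suppose Assumptions 3.1 and 3.2 hold, and put $q:=1/(b-1)>1$. With probability one, there are a nonempty finite set $\mathcal A\subset\mathcal X$ and finite constants $T$ and $C_*$ with the following properties.*

*(i) The map $F$ is single-valued on $\mathcal A$ and permutes $\mathcal A$.*

*(ii) Every optimal solution, from every initial state, converges to a periodic solution in $\mathcal A$. From time $T$ on, its distance to that solution is at least halved at each step.*

*(iii) Every optimal solution satisfies*
$$|x_k|_{\mathcal A}\le C_*2^{-k}|x_0|_{\mathcal A},\qquad |x_{k+1}|_{\mathcal A}\le C_*|x_k|_{\mathcal A}^{\,q}\qquad\forall k\in\mathbb N.\tag{13}$$

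*Proof.* By (10), $F$ restricts to a single-valued map $f\colon\mathcal X_\ell\to\mathcal X_\ell$. Let $x\in\mathcal X_\ell$ and $x',y'\in\mathcal X$, and put $e:=|y'-f(x)|$. Combining (5) and (10) gives $(e/\Gamma)^b\le\Delta(x',y')+L|x-x'|e$. Hence
$$|y'-f(x)|\le\max\Big\{\big(2L\Gamma^b|x-x'|\big)^q,\ \Gamma\big(2\Delta(x',y')\big)^{1/b}\Big\}.\tag{14}$$
Define $r_0$ by $(2L\Gamma^b)^q(2r_0)^{q-1}=1/2$. For $|x-x'|\le2r_0$, the first term in (14) is at most $|x-x'|/2$. In particular, $f$ at least halves the distance between points of $\mathcal X_\ell$ that are within $2r_0$ of each other.

Let $N_0$ be the largest size of a subset of $\mathcal X$ whose mutual distances exceed $r_0/2$. Let $\mathcal A$ be the set of periodic points of $f$. Two periodic points within $2r_0$ of each other coincide, as iteration over a common period shows. Thus $\mathcal A$ has at most $N_0$ points, and (i) holds.

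Along any optimal solution, two of the states $x_\ell,\dots,x_{\ell+N_0}$ are within $r_0/2$ of each other. Write them as $z$ and $f^j(z)$ with $j\ge1$. The map $f^j$ is a $1/2$-contraction of the compact set $\mathcal X_\ell\cap\mathbb B(z,r_0)$ into itself. Its fixed point belongs to $\mathcal A$ and is within $r_0$ of $z$. This proves (ii) with $T:=\ell+N_0$, together with
$$|x_T|_{\mathcal A}\le r_0.\tag{15}$$

Taking $x$ in (14) to be a point of $\mathcal A$ nearest to $x_k$ gives the second bound in (13). If $|x_0|_{\mathcal A}\le2r_0$, it also gives $|x_k|_{\mathcal A}\le2^{-k}|x_0|_{\mathcal A}$. Otherwise, (15) gives
$$|x_k|_{\mathcal A}\le D2^{T-k}\le \frac{D2^{T}}{2r_0}\,2^{-k}|x_0|_{\mathcal A}.\qquad∎$$

**Corollary 3.8.1 (Small Matérn Perturbations).** *Let $S$ be of class $C^2$, and let $w=\varepsilon w_0$, where $0<\varepsilon\le1$ and $w_0$ is a Matérn field with $1<s<2$. Then Theorem 3.8 holds for every $\gamma\in(0,1)$ and every $q\in(1,1/(s-1))$. For each $\eta\in(0,1)$, with probability at least $1-\eta$, both $T$ and the cardinality of $\mathcal A$ are at most $C(\varepsilon\eta)^{-C}$.*

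*Proof.* Use Lemma 2.1 with $\alpha$ close to $s$, so that any $b\in(s,2)$ is allowed. The amplitude $\sigma$ is proportional to $\varepsilon$. By Lemma 3.6 and Markov's inequality, with probability at least $1-\eta$ we may take $\rho_1=(\sigma^m\eta/C)^{1/\theta}$ and $C_w\le C/\eta$. By their definitions, $1/\rho_2$, $\Gamma$, $1/r_0$, and $N_0$ are then bounded by polynomials in $1/(\varepsilon\eta)$. ∎

A subset of a Banach space is *prevalent* if it contains a Borel set all of whose translates have full measure for one compactly supported probability measure (Hunt et al., 1992).

**Corollary 3.8.2 (Almost Every Reward).** *Fix $\gamma\in(0,1)$, $\alpha\in(1,2)$, and $S$ satisfying Assumption 3.1. The state rewards in $C^\alpha(\mathcal X)$ for which properties (i)–(iii) hold form a prevalent set.*

*Proof.* Choose $s>\alpha$ satisfying (3), and let $w$ be the corresponding Matérn field. For each $r\in C^\alpha$, Lemma 3.7 applies with $S(x,y)+r(y)$ in place of $S$. So $r+w$ almost surely belongs to the set of state rewards that satisfy (10) for some integers $\ell$ and $\Gamma$. This set is Borel, because for fixed $\ell$ and $\Gamma$ the failure of (10) is a countable union of closed conditions. The proof of Theorem 3.8 applies to each of its members. Finally, conditioning $w$ on a large ball of $C^{\alpha'}$, with $\alpha<\alpha'<s$, makes its law compactly supported in $C^\alpha$. ∎

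**Remark.** *If $\mathcal X$ is connected and $\mathcal A$ has at least two points, no optimal feedback law is continuous. Otherwise, under a suitable iterate of the closed loop, the basins of the points of $\mathcal A$ would partition $\mathcal X$ into nonempty open sets. Discontinuous policies are therefore unavoidable in a theorem of this kind.*

The next two examples show that neither roughness nor full actuation can simply be dropped. The first uses the tracking construction of Boldrin & Montrucchio (1986). It also uses two facts about continuous interval maps: topological entropy is lower semicontinuous in the supremum norm, and positive entropy implies infinitely many periodic orbits (Misiurewicz, 1979).

**Example 3 (Robust Chaos in $C^2$).** Fix any $\gamma\in(0,1)$ and choose $1<a<\min\{2,\gamma^{-1/2}\}$. Let $\mathcal X=[-1,1]$. By rescaling, extending, and mollifying a tent map of slope $a$, we obtain a smooth $f\colon\mathcal X\to(-1,1)$ with $|f'|\le a$ and positive entropy. Put $S(x,y)=-\frac12(y-f(x))^2$, and let $w$ be any function with $\|w\|_{C^2}\le\varepsilon$.

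Consider the functions $W$ with $|W'|\le\eta$ and $\operatorname{Lip}(W')\le\kappa$. Put $Q:=w+\gamma W$ and $\vartheta:=\varepsilon+\gamma\kappa$. If the constants are small, $S(x,\cdot)+Q$ has a unique maximizer $y$. It is interior and solves $y=f(x)+Q'(y)$.

The Bellman update of $W$ has derivative $f'(x)Q'(y)$. This derivative is bounded by $a(\varepsilon+\gamma\eta)$ and has Lipschitz constant at most
$$\|f''\|_\infty(\varepsilon+\gamma\eta)+\frac{a^2\vartheta}{1-\vartheta}.$$
Since $\gamma a^2<1$, choosing $\kappa$, then $\eta$, and then $\varepsilon$ small makes the class invariant. The class is closed under uniform limits, so it contains $V$.

The optimal closed loop is thus continuous and within $\varepsilon+\gamma\eta$ of $f$. For small enough constants, it has positive entropy and infinitely many periodic orbits for every $w$ in a $C^2$ ball. Corollary 3.8.2 therefore fails in $C^2$, and Corollary 3.8.1 fails for $s>2$.

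**Example 4 (Active Saturation).** On the annulus $1\le\varrho\le2$, in polar coordinates, let $(\varrho,\varphi)^+=(u_1,\varphi+u_2)$ with $u_1\in[1,2]$ and $|u_2|\le1$. Take $R=u_2$ and any $w$ with $|\partial_\varphi w|<1-\gamma$. Increasing $u_2$ at any time strictly increases the return. Every optimal solution therefore rotates by one radian per step and approaches no periodic orbit.

## 4 Approximate Solution

A learned controller selects transitions whose gap is small but nonzero. Estimate (14) treats that gap as a disturbance.

**Definition 4.1 (Near-Greedy Solutions).** *A solution is $\delta$-greedy if $\Delta(x_k,x_{k+1})\le\delta$ for all $k\in\mathbb N$.*

**Theorem 4.1 (Practical Stability at a Fixed Discount Factor).** *With probability one, there is $C_*<\infty$ such that, for every $\delta\ge0$, every $\delta$-greedy solution satisfies*
$$|x_k|_{\mathcal A}\le C_*\max\big\{2^{-k}|x_0|_{\mathcal A},\ \delta^{1/b}\big\}\qquad\forall k\in\mathbb N,\tag{16}$$
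*where $\mathcal A$ is the set of Theorem 3.8.*

*Proof.* As $\delta\to0$, limits of $\delta$-greedy segments of length $T$ are optimal. By (15) and compactness, there is $\delta_0>0$ such that every $\delta_0$-greedy solution has $|x_T|_{\mathcal A}\le2r_0$. Decrease $\delta_0$ so that $\Gamma(2\delta_0)^{1/b}\le2r_0$.

Let $\delta\le\delta_0$. Whenever $|x_k|_{\mathcal A}\le2r_0$, (14) gives
$$|x_{k+1}|_{\mathcal A}\le\max\big\{\tfrac12|x_k|_{\mathcal A},\ \Gamma(2\delta)^{1/b}\big\}\le2r_0.$$
Iterate from time $0$ if $|x_0|_{\mathcal A}\le2r_0$, and from time $T$ otherwise, as at the end of the proof of Theorem 3.8. For $\delta>\delta_0$, use $|x_k|_{\mathcal A}\le D(\delta/\delta_0)^{1/b}$. ∎

**Corollary 4.1.1 (Neural Critics).** *Let $\widehat V$ be continuous with $\sup|\widehat V-V|\le\varepsilon$. Every policy that maximizes $R(x,u)+w(g(x,u))+\gamma\widehat V(g(x,u))$ satisfies (16) with $\delta=2\gamma\varepsilon$.*

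*Proof.* The approximate and exact one-step objectives differ by at most $\gamma\varepsilon$. A maximizer of the former therefore has gap at most $2\gamma\varepsilon$. ∎

Although the optimal policy may be discontinuous, $V$ is continuous. Deep ReLU networks of width $n+3$ approximate it uniformly to any accuracy (Kidger & Lyons, 2020, Theorem 3.2). Any prescribed ultimate bound can thus be met without changing $\gamma$.

**Remark.** *The gap is Lipschitz in both arguments. Suppose the controller plans a $\delta$-greedy transition from a measured state in $\mathcal X$ with error at most $e$, and the plant reaches a state in $\mathcal X$ within $e'$ of the planned one. Then (16) holds with $\delta+\operatorname{Lip}(\Delta)(e+e')$ in place of $\delta$. Small measurement errors therefore cannot trap the system at a switching surface.*

## 5 Conclusion

For fully actuated deterministic systems, almost every state reward with between one and two derivatives makes the discounted optimal closed loop globally stable about finitely many limit cycles. This holds at each discount factor, persists under approximation, and fails at the $C^2$ threshold.

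The stable set is selected by the reward and need not be a single cycle or the one a designer intended. Our constants also deteriorate as $\gamma\to1$, and we make no claim about the convergence of training algorithms. Two cases remain open: Matérn smoothness exactly two, and underactuated systems whose reward is perturbed at every step instead of once per input block.
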